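# Near-Optimal Communication for Spectral Vertex Sparsifiers Over Distributed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral vertex sparsifier approximates the Schur complement of a graph on a set of terminals. Suppose that the edges of a graph with integer weights are partitioned among $s$ sites. Let $k$ be the number of terminals, and let $b$ count the terminals together with the vertices shared between sites, both sets being known. The algorithm of Zhu, Liu and Bi (2021) builds a $(1+\epsilon)$-approximation with $\tilde O(sb/\epsilon^2)$ bits in the message passing model, and their lower bound is $\Omega(sk)$. We give a randomized interactive algorithm that uses $\tilde O(sb+k/\epsilon^2)$ bits, so that accuracy is paid for only on the terminals. More generally, we determine the worst-case randomized communication complexity up to polylogarithmic factors, for all $s\ge2$, $8\le k\le b$ and $\epsilon\le 1/2$, when the graph may have polynomially many further vertices and polynomially large weights. It is
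$$sb+\min\{k/\epsilon^2,\ sk^2\}+\min\{\sqrt{sbk}/\epsilon,\ sbk\}.$$
We obtain a similar characterization in the blackboard model, where the problem had been left open.

## 1. Introduction

In many computations on a large graph $G$, only a small set $T$ of *terminal* vertices matters. The *Schur complement* $SC(G,T)$ is the Laplacian of a graph on $T$ with the same effective resistances between terminals as $G$. A spectral approximation of it, called a *spectral vertex sparsifier*, can stand in for $G$ in linear systems and learning tasks that involve only $T$.

We study this task when the edges of $G$ are partitioned among $s$ sites. In the *message passing* model, each site has a private channel to a coordinator. In the *blackboard* model, every message is seen by all parties and is paid for once. In both models the coordinator has no input and produces the output, and the cost is the total number of bits sent. A *boundary* vertex is one that has edges at two or more sites, and $B$ denotes the set of boundary vertices. We write $k=|T|$ and $b=|T\cup B|$.

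Zhu et al. (2021) showed that $SC(G,T\cup B)$ is the sum of the local Schur complements. Their algorithm LocalSC has every site send a sparsifier of its summand. Its cost (their Theorem 8) is $\tilde O(sb)$ for constant accuracy, and $\tilde O(sb/\epsilon^2)$ with the accuracy made explicit. They gave the lower bound $\Omega(sk)$ and left the blackboard model as an open problem.

Known tools improve on LocalSC in two ways. Distributed leverage score sampling (Chen et al., 2016; Ghadiri et al., 2024), applied to the local Schur complements, costs $\tilde O(sb+b/\epsilon^2)$. Solving one linear system per terminal by preconditioned iteration (Ghadiri et al., 2024) costs $\tilde O(sbk)$. We have not seen these bounds stated for Schur complements, but we treat them as the state of the art. Both are wasteful: the first approximates all of $T\cup B$ accurately, and the second sends a vector of length $b$ for every terminal.

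*Table 1. Communication costs for a $(1+\epsilon)$-approximate Schur complement. The last two rows are tight up to polylogarithmic factors under the conditions of Thm. 2.*

| | Message passing | Blackboard |
|---|---|---|
| Zhu et al. (2021) | $\tilde O(sb/\epsilon^2)$ and $\Omega(sk)$ | open, $\Omega(s+k)$ |
| Known tools | $\tilde O(\min\{sb+b/\epsilon^2,\ sbk\})$ | $\tilde O(\min\{s+b/\epsilon^2,\ sbk\})$ |
| This paper, $\epsilon\ge(sk)^{-1/2}$ | $sb+k/\epsilon^2$ | $s+b+k/\epsilon^2$ |
| This paper, $\epsilon<(sk)^{-1/2}$ | $sb+sk^2+\min\{\sqrt{sbk}/\epsilon,\ sbk\}$ | $b+sk^2+\min\{\sqrt{bk}/\epsilon,\ sbk\}$ |

**Our Contributions.** As in Zhu et al. (2021), no edge is duplicated and all parties know $T$ and $B$. The graph has $n$ vertices and weights in $\{1,\dots,W\}$. We put $\Lambda=nsW/\epsilon$, and $\tilde O$ hides factors polylogarithmic in $\Lambda$. Local computation is free. Let $\beta$ be the cost of telling one bit to every site, so that $\beta=s$ for message passing and $\beta=1$ for the blackboard. Define
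$$\mathcal C=s+\beta b+\min\Big\{\frac{k}{\epsilon^2},\ sk^2\Big\}+\min\Big\{\frac{\sqrt{\beta bk}}{\epsilon},\ sbk\Big\}.$$

(1) We give algorithms whose cost is $\tilde O(\mathcal C)$. Let $b_i$ be the number of vertices of $T\cup B$ that have an edge at site $i$. Put $\bar b=\sum_i b_i$ for message passing and $\bar b=b$ for the blackboard, so that $\bar b\le\beta b$.

**Theorem 1 (Upper Bound).** *For $0<\epsilon\le1/2$ and in either model, a randomized algorithm constructs a $(1+\epsilon)$-$SC(G,T)$ with $O(k/\epsilon^2)$ edges, with high probability (w.h.p.), using $\tilde O(\mathcal C)$ bits. The same can be done using $\tilde O(s+\bar b+k/\epsilon^2)$ bits.*

For example, take $s=O(1)$, $k=\sqrt b$ and $\epsilon=b^{-1/4}$. All the earlier upper bounds in Table 1 are then $\tilde O(b^{3/2})$, whereas Thm. 1 gives $\tilde O(b)$. Unlike LocalSC, our algorithms need randomness and interaction.

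(2) We prove that every term of $\mathcal C$ is necessary, for any number of rounds.

**Theorem 2 (Lower Bound).** *Let $s\ge2$, $8\le k\le b$ and $0<\epsilon\le1/2$. In either model, a randomized algorithm that outputs a $(1+\epsilon)$-$SC(G,T)$ with probability at least $2/3$ on every instance with $|T|\le k$ and $|T\cup B|\le b$ uses $\Omega(\mathcal C)$ bits in the worst case. The hard instances have $O(sb^2)$ vertices and weights at most $2s$.*

Since $\sqrt{\beta bk}/\epsilon\le\beta b+k/\epsilon^2$, the two theorems take a simple form unless $\epsilon$ is very small.

**Corollary 1.** *Under the conditions of Thm. 2, if $\epsilon\ge(sk)^{-1/2}$, the communication complexity is $\tilde\Theta(sb+k/\epsilon^2)$ for message passing and $\tilde\Theta(s+b+k/\epsilon^2)$ for the blackboard.*

For constant $\epsilon$, this closes the gap between $sk$ and $sb$ at its upper end, and it gives the blackboard cost $\tilde O(s+b)$ sought by Zhu et al. (2021). Those two consequences need only known techniques. The new content is the dependence on $\epsilon$, in both theorems.

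**Related Work.** Li & Schild (2018) showed that a reweighted minor with $O(k\log k/\epsilon^2)$ edges approximates the Schur complement, and Forster et al. (2021) constructed minor sparsifiers in the CONGEST model. These works do not bound total communication in our models.

Our algorithm uses several existing ideas. Sampling by scores computed from a random projection is due to Spielman & Srivastava (2011), and sampling for matrix products in spectral norm appears in Magen & Zouzias (2011). Our preconditioner follows the chain of Kapralov et al. (2014), which builds on Li et al. (2013) and was used on the blackboard by Chen et al. (2016). Iterating with fresh samples appears in Pilanci & Wainwright (2016) and Agarwal et al. (2017). Jambulapati & Sidford (2018) correct an approximate solution by a quadratic identity in order to sketch the pseudoinverse. Multiplying two independent errors is the idea of cross-fitting in statistics (Newey & Robins, 2018). What we add is a row-by-row bound on one error, which shows that the product of two errors has small spectral norm (Lemmas 5 and 6).

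On the lower bound side, the term $sb$ follows the connectivity bounds of Phillips et al. (2012) and Woodruff & Zhang (2017). The term $k/\epsilon^2$ is known for $\epsilon$ above about $k^{-1/2}$ from sketching bounds (Andoni et al., 2016; Carlson et al., 2019). Our matrix product bounds are related to the Gap-Hamming problem (Chakrabarti & Regev, 2012). Like Sherstov (2012), we use concentration of measure to show that a large set of sign vectors spreads in most directions. Rahmani et al. (2025) study the statistical problem of estimating a cross-covariance matrix under communication constraints.

## 2. Distributed Schur Complements

This section proves Thm. 1. We reduce the task to estimating a block of an inverse matrix, develop a sampling procedure, and then give the main algorithm.

**Notations and Definitions.** Let $L_G$ be the Laplacian of $G$, and let $G_i$ be the graph held by site $i$. We use the definition
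$$x^\top SC(G,T)\,x=\min\{y^\top L_Gy:\ y|_T=x\},$$
which also covers disconnected graphs. The matrix $SC(G,T)$ is itself a graph Laplacian. A graph $H$ on $T$ is a $(1+\epsilon)$-$SC(G,T)$ if
$$(1-\epsilon)SC(G,T)\preceq L_H\preceq(1+\epsilon)SC(G,T).$$

The norm $\|\cdot\|$ is the spectral norm. W.h.p. means with probability $1-\Lambda^{-c}$ for any desired constant $c$. We put $\ell=\lceil C\log\Lambda\rceil$ for a large constant $C$. An algorithm aborts if it exceeds its stated cost. By rescaling $\epsilon$, it suffices to achieve error $O(\epsilon)$ when $\epsilon$ is a sufficiently small power of two.

**Reduction to an Inverse Block.** In each connected component that contains a terminal, choose one terminal as its *root*. Discard the other components. To *ground* a Laplacian is to delete the rows and columns of roots and of discarded vertices. Let $N\le b$ be the number of remaining vertices of $T\cup B$. Let $\Gamma$ be the matrix whose columns are the unit vectors in $\mathbb R^N$ of the non-root terminals. If there are no such terminals, the answer is the empty graph. Let $S$ be the grounded form of $SC(G,T)$.

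**Lemma 1.** *Using $\tilde O(s+\bar b)$ bits, the parties can set up an $N\times N$ matrix $L=\sum_e w_e\chi_e\chi_e^\top$ with at most $m=sb^2$ terms. Each term is an edge held by one site, $\chi_e$ is its grounded incidence vector, and $w_e$ has $O(\log\Lambda)$ bits. Moreover,*
$$\frac{I}{2n^2}\preceq L\preceq 2nW I,\qquad (1-\epsilon)S\preceq(\Gamma^\top L^{-1}\Gamma)^{-1}\preceq S.$$

*Proof.* Site $i$ computes $SC(G_i,T\cup B)$. These matrices sum to $SC(G,T\cup B)$ (Zhu et al., 2021, Theorem 6). Indeed, each vertex outside $T\cup B$ occurs in the quadratic form of at most one site, so the minimization separates.

For message passing, each site sends a spanning forest of its new graph, and is told which of its vertices are roots or discarded. On the blackboard, the sites in turn write only edges that merge two current components, at most $b-1$ in all.

Let $L_*$ be the grounded form of $SC(G,T\cup B)$. Then $S=(\Gamma^\top L_*^{-1}\Gamma)^{-1}$ and $\|L_*\|\le\|L_G\|\le2nW$. Given $x\in\mathbb R^N$, extend it by zero on the roots and discarded vertices, and then to a minimizer $y$ on $G$. Each remaining vertex $v$ has a path to its root with fewer than $n$ edges. By Cauchy–Schwarz, $x_v^2\le n\,y^\top L_Gy=n\,x^\top L_*x$. Hence $L_*\succeq I/n^2$.

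Each site now rounds its weights down to multiples of $\epsilon/(2sn^3)$, which defines $L$. The change has norm at most $\epsilon/(2n^2)$, so $(1-\epsilon/2)L_*\preceq L\preceq L_*$. The claims follow. □

It is now enough to find a $(1\pm O(\epsilon))$ spectral approximation of $\Gamma^\top L^{-1}\Gamma$. Its inverse $\tilde S$ satisfies $(1-c\epsilon)S\preceq\tilde S\preceq(1+c\epsilon)S$ for an absolute constant $c$. The coordinator picks any graph $H$ on $T$, with no edge between different components, whose grounded Laplacian satisfies these two inequalities in place of $S$. Such a graph exists because $SC(G,T)$ is one.

The quadratic forms of $L_H$ and $SC(G,T)$ are both unchanged by adding a constant on a component. So $H$ is a $(1+O(\epsilon))$-$SC(G,T)$. Finally, the coordinator sparsifies $H$ to $O(k/\epsilon^2)$ edges (Batson et al., 2012).

**Sampling for Bilinear Forms.** Given a positive definite $P$ with $L\preceq2P$, put
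$$a_e=\sqrt{w_e}\,P^{-1/2}\chi_e,\qquad A=\sum_ea_ea_e^\top=P^{-1/2}LP^{-1/2}\preceq2I.$$
Keep each edge independently with probability $p_e$. Let $\hat A$ be the sum of $a_ea_e^\top/p_e$ over the kept edges, and let $E=\hat A-A$. We call the probabilities *$\mu$-good for a matrix $X$* if every edge satisfies
$$p_e=1\quad\text{or}\quad \ell\,\|X^\top a_e\|^2\le\mu^2p_e.$$

**Lemma 2.** *Let $X$ and $Z$ have at most $N$ columns and be fixed before the edges are sampled. If the probabilities are $\mu$-good for $X$ and $\nu$-good for $Z$, then w.h.p.*
$$\|Z^\top EX\|\le\mu\|Z\|+\nu\|X\|+\mu\nu.$$
*If $Z$ has a single column, the term $\nu\|X\|$ can be omitted.*

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $M_e$ be independent mean-zero $d_1\times d_2$ matrices with $\|M_e\|\le\rho$. Suppose that $\|\sum\mathbb EM_eM_e^\top\|$ and $\|\sum\mathbb EM_e^\top M_e\|$ are at most $v$. Then
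$$\Pr\Big[\big\|\textstyle\sum_e M_e\big\|\ge t\Big]\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+\rho t/3}\Big).$$

Take $M_e=(\xi_e/p_e-1)Z^\top a_ea_e^\top X$, where $\xi_e$ indicates that $e$ is kept. Edges with $p_e=1$ contribute nothing. For the others, $\|M_e\|\le\mu\nu/\ell$ and
$$\sum_e\mathbb EM_eM_e^\top\preceq\sum_{e:\,p_e<1}\frac{\|X^\top a_e\|^2}{p_e}Z^\top a_ea_e^\top Z\preceq\frac{\mu^2}{\ell}Z^\top AZ.$$
This variance is at most $2\mu^2\|Z\|^2/\ell$. By symmetry, the other is at most $2\nu^2\|X\|^2/\ell$. If $Z$ has one column, the first variance is a scalar equal to the trace of the second, so the first bound covers both.

In either case, with $t$ the claimed bound, $v\le2t^2/\ell$ and $\rho\le t/\ell$. The failure probability is at most $2Ne^{-\ell/5}$. □

In particular, if the probabilities are $\gamma$-good for $I$ with $\gamma\le1$, then $\|E\|\le3\gamma$ w.h.p. The next lemma shows that the sites can sample with good probabilities without learning $P$ or $X$.

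**Lemma 3.** *Suppose that the coordinator knows $P$, where $L\preceq2P$ and $P\succeq I/(4n^2)$. Suppose it also has $O(1)$ pairs $(X,\gamma)$, where $X$ has $c(X)\le N$ columns and $\epsilon/18\le\gamma\le1$. There is a procedure* Sample *that gives the coordinator the kept edges, with their weights and probabilities. W.h.p. the probabilities are $\gamma\|X\|$-good for $X$ for every pair, and the cost is $\tilde O(s+\bar b+\sum c(X)/\gamma^2)$.*

*Proof.* Ignore zero matrices and scale the others to $\|X\|=1$. For each $X$, the coordinator draws a $c(X)\times\ell$ matrix $\Phi$ with independent entries $\pm1/\sqrt\ell$. By the Johnson–Lindenstrauss lemma (Achlioptas, 2003), w.h.p. every edge satisfies
$$\tfrac12\|X^\top a_e\|^2\le\|\Phi^\top X^\top a_e\|^2\le\tfrac32\|X^\top a_e\|^2.$$

The coordinator rounds $P^{-1/2}X\Phi$ to a matrix $Q$ such that $\|\sqrt{w_e}\,Q^\top\chi_e-\Phi^\top X^\top a_e\|^2\le1/m$ for all $e$. Since $\|P^{-1/2}X\Phi\|\le2n\sqrt N$ and $w_e\le2nW$, it suffices to keep $O(\log\Lambda)$ bits per entry. Each site receives the rows of $Q$ for its own vertices, at a total cost of $\tilde O(s+\bar b)$.

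The site holding $e$ computes $\tau_e=4w_e\|Q^\top\chi_e\|^2+4/m$. Then
$$\|X^\top a_e\|^2\le\tau_e\le12\|X^\top a_e\|^2+12/m,$$
and so $\sum_e\tau_e\le12\operatorname{tr}(X^\top AX)+12=O(c(X))$.

The site takes $p_e$ to be $\min\{1,\ell\sum\tau_e/\gamma^2\}$ rounded up to a power of two, where the sum is over the pairs. These probabilities are good as claimed. Since $p_e\ge1/m$, a kept edge costs $O(\log\Lambda)$ bits. A Chernoff bound controls the number of kept edges. □

**The Preconditioner.** Parallel edges at different sites cause no difficulty here, since they are separate terms of $L$.

**Lemma 4.** *Let $\epsilon\le\eta\le1/8$. Using $\tilde O(s+\bar b+N/\eta^2)$ bits, the coordinator w.h.p. obtains a reweighted sum $P$ of $\tilde O(N/\eta^2)$ edges such that $\|I-A\|\le\eta$ and $P\succeq I/(4n^2)$.*

*Proof.* Let $\lambda_j=2nW/2^j$ and $L_j=L+\lambda_jI$. We maintain a matrix $P_j$ with $\frac12L_j\preceq P_j\preceq\frac32L_j$, starting from $P_0=\lambda_0I$. Such a matrix meets the hypotheses of Lemma 3.

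Run Sample with $P_j$ and the pair $(I,1/18)$, and let $\hat L$ be the reweighted sum of the kept edges. By Lemma 2,
$$\pm(\hat L-L)\preceq\tfrac16P_j\preceq\tfrac12L_{j+1}.$$
So we may take $P_{j+1}=\hat L+\lambda_{j+1}I$.

After $O(\log\Lambda)$ steps, $\lambda_j\le1/(2n^2)$ and hence $P_j\preceq3L$. One more call, with $(I,\eta/18)$, gives $P=\hat L$ with $\pm(P-L)\preceq(\eta/2)L$. Both claims follow. □

**Cross-Fitting Method.** Fix $P$ from Lemma 4 and define
$$K=\Gamma^\top P^{-1}\Gamma,\qquad U=P^{-1/2}\Gamma K^{-1/2},\qquad F=U^\top A^{-1}U.$$
Then $U^\top U=I$, $F\succeq I/2$ and $\Gamma^\top L^{-1}\Gamma=K^{1/2}FK^{1/2}$. The coordinator knows $K$ and $U$. It therefore suffices to find $\tilde F$ with $\|\tilde F-F\|=O(\epsilon)$ and take its symmetric part.

Let $Y$ and $Y'$ be approximations of $A^{-1}U$, with residuals $R=U-AY$ and $R'=U-AY'$. Expanding $R^\top A^{-1}R'$ gives
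$$F=U^\top Y'+Y^\top U-Y^\top AY'+R^\top A^{-1}R'.\tag{1}$$

Our residuals have norm $O(\eta)$. Multiplying norms would bound the last term by $O(\eta^2)$, which would force a sample of about $b/\epsilon$ edges. We show instead that for independent $Y$ and $Y'$ the last term is $O(\eta\delta)$, where a small $\delta$ costs only $k/\delta^2$ edges.

---

**Algorithm 1** *CrossSC*

**Input:** The local graphs, $T$, $B$, and parameters $\epsilon$ and $\eta\in[\epsilon,1/8]$
**Output:** An estimate $\tilde F$ of $F$

1. Apply Lemmas 1 and 4. Set $\delta=\epsilon/\eta$ and $J=\log_2(1/\epsilon)$.
2. Set $X_0=U$. For $j=1,\dots,J$, obtain $\hat A_j$ from Sample with the pairs $(I,\eta)$ and $(X_{j-1},\delta)$, and set $X_j=(I-\hat A_j)X_{j-1}$. Set $Y=X_0+\dots+X_{J-1}$.
3. Repeat Step 2 with fresh randomness to obtain $Y'$. Set $D=Y-U$ and $D'=Y'-U$.
4. Obtain $\hat A$ from Sample with the pairs $(U,\delta)$, $(Y',\delta)$, $(D,\delta)$ and $(D',\delta)$.
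5. Obtain an estimate $F_0$ of $U^\top AU$ in one of two ways.
   - (a) Call Sample with $(U,\epsilon)$ to get $\hat A_0$, and set $F_0=U^\top\hat A_0U$.
   - (b) Send $P$ and $\Gamma$ to all sites. Each site returns the sum of $U^\top a_ea_e^\top U$ over its edges, with entries rounded to within $\epsilon/(sk)$. Let $F_0$ be the total.
6. Return $\tilde F=U^\top Y'+Y^\top U-D^\top\hat AY'-U^\top\hat AD'-F_0$.

---

Write $E_j=\hat A_j-A$. Summing the identities $AX_{j-1}=X_{j-1}-X_j-E_jX_{j-1}$ gives
$$R=X_J+\sum_{j=1}^JE_jX_{j-1}.\tag{2}$$
Each application of Lemma 2 below is conditional on everything that precedes the relevant sample. We take a union bound over polynomially many applications.

**Lemma 5.** *W.h.p., $\|X_j\|\le2^{-j}$ for all $j$, $\|Y\|\le2$ and $\|D\|\le8\eta$. Moreover, $Z=A^{-1}R$ satisfies*
$$\|Z\|\le14\eta,\qquad\|Z^\top a_e\|\le10\delta\|a_e\|\quad\text{for every edge }e.$$

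*Proof.* Lemma 2 gives $\|E_j\|\le3\eta$, so $\|I-\hat A_j\|\le4\eta\le1/2$ and $\|X_j\|\le(4\eta)^j$. This proves the first three bounds, and also $\|X_J\|\le\epsilon$. By (2), $\|R\|\le\epsilon+6\eta\le7\eta$. As $\|A^{-1}\|\le2$, we get $\|Z\|\le14\eta$.

Fix an edge $e$ and put $z=A^{-1}a_e$. This vector does not depend on the samples of Step 2. The probabilities of iteration $j$ are $\eta$-good for $I$, and hence $\eta\|z\|$-good for $z$. They are also $\delta\|X_{j-1}\|$-good for $X_{j-1}$. The single-column case of Lemma 2 gives
$$\|z^\top E_jX_{j-1}\|\le(1+\eta)\,\delta\,\|X_{j-1}\|\,\|z\|.$$
By (2), $\|Z^\top a_e\|=\|z^\top R\|\le(\epsilon+4\delta)\|z\|\le10\delta\|a_e\|$. □

Nobody knows $Z$, so the second run cannot choose its probabilities with $Z$ in mind. The row bound in Lemma 5 shows that it does not need to.

**Lemma 6.** *W.h.p., $\|R^\top A^{-1}R'\|\le70\epsilon$.*

*Proof.* Condition on a first run that satisfies Lemma 5. This fixes $Z$. Use primes for the second run, to which Lemma 5 also applies.

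In each iteration of the second run, the probabilities are $\eta$-good for $I$. Thus every edge with $p_e<1$ satisfies
$$\ell\|Z^\top a_e\|^2\le100\delta^2\ell\|a_e\|^2\le100\delta^2\eta^2p_e.$$
So the probabilities are $10\epsilon$-good for $Z$. Lemma 2, with $\mu=\delta\|X'_{j-1}\|$ and $\nu=10\epsilon$, gives
$$\|Z^\top E'_jX'_{j-1}\|\le(14\eta\delta+10\epsilon+10\epsilon\delta)\|X'_{j-1}\|\le34\epsilon\|X'_{j-1}\|.$$
Now apply (2) to $R'$. Since $\sum_j\|X'_{j-1}\|\le2$, we get $\|Z^\top R'\|\le14\eta\epsilon+68\epsilon\le70\epsilon$. □

**Theorem 3.** *W.h.p., Alg. 1 returns $\tilde F$ with $\|\tilde F-F\|\le145\epsilon$. Its cost is $\tilde O(s+\bar b+N/\eta^2+k/\epsilon^2)$ with option (a), and $\tilde O(s+\beta b/\eta^2+k\eta^2/\epsilon^2+sk^2)$ with option (b).*

*Proof.* We have $Y^\top AY'=D^\top AY'+U^\top AD'+U^\top AU$. By Lemmas 2 and 5, the sample of Step 4 satisfies
$$\|D^\top(\hat A-A)Y'\|\le3\delta\|D\|\|Y'\|\le48\epsilon,\qquad\|U^\top(\hat A-A)D'\|\le3\delta\|D'\|\le24\epsilon.$$
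Also $\|F_0-U^\top AU\|\le3\epsilon$, by Lemma 2 for (a) and by the choice of rounding for (b). Together with (1) and Lemma 6, these bounds give the error $145\epsilon$.

Steps 1–4 cost $\tilde O(s+\bar b+N/\eta^2+k/\delta^2)$ by Lemmas 1, 3 and 4. Option (a) adds $\tilde O(k/\epsilon^2)$. Option (b) adds $\tilde O(\beta b/\eta^2+sk^2)$. □

**Very High Accuracy.** For the smallest values of $\epsilon$ we use ordinary Richardson iteration with rounded messages, as in Ghadiri et al. (2024).

**Lemma 7.** *In either model, $F$ can be estimated to within $8\epsilon$ w.h.p. using $\tilde O(sbk)$ bits.*

*Proof.* Take $\eta=1/8$, and send $P$ and $\Gamma$ to all sites. Start from $X_0=U$. In iteration $j\le J$, the coordinator sends a rounded copy of $X_{j-1}$ to the sites. Each site returns a rounded copy of its share of the product with $A$.

With $O(\log\Lambda)$ bits per entry, the coordinator can form $X_j=(I-A)X_{j-1}-E''_j$ with $\|E''_j\|\le\epsilon/J$. By induction, $\|X_j\|\le8^{-j}+2\epsilon/J$.

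For $Y=\sum_{j<J}X_j$, the residual is $R=X_J+\sum_jE''_j$, which has norm at most $4\epsilon$. Hence $\|F-U^\top Y\|=\|U^\top A^{-1}R\|\le8\epsilon$. □

*Proof.* (Theorem 1) Option (a) with $\eta=1/8$ costs $\tilde O(s+\bar b+k/\epsilon^2)$, because $N\le\bar b$. This is the second claim. It is also $\tilde O(\mathcal C)$ when $k/\epsilon^2\le sk^2$.

Suppose that $k/\epsilon^2>sk^2$. Use option (b) with
$$\eta^2=\min\{1/64,\ \epsilon\sqrt{\beta b/k}\}.$$
We have $\eta\ge\epsilon$, since $\beta b\ge k$. The cost is $\tilde O(s+\beta b+sk^2+\sqrt{\beta bk}/\epsilon)$. The cheaper of this algorithm and that of Lemma 7 costs $\tilde O(\mathcal C)$. □

## 3. Communication Lower Bounds

This section proves Thm. 2. We treat the terms $s+\beta b$ first. We then prove that sums and products of random sign matrices are hard to estimate, and embed these problems in Schur complements.

**Notations.** Symbols other than $s,k,b,\epsilon,\beta$ and $\mathcal C$ are local to this section. We allow public randomness, and $C$ denotes the worst-case cost of the algorithm. As usual, the coordinator decides who speaks next from what it has seen. A site's messages depend only on its input and on the messages it has seen.

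A message passing algorithm can be run on the blackboard at no extra cost. So blackboard lower bounds hold in both models.

We describe instances on a fixed set $V_0$ of at most $b$ vertices, and let different sites hold parallel edges. Such an instance can be made legal without communication. Each site replaces each of its edges of weight $w$ by two edges of weight $2w$, through a vertex reserved for that site and edge. Sites 1 and 2 each attach a private pendant edge to every vertex of $V_0$.

These changes preserve $SC(G,T)$. The resulting graph is simple and has $O(sb^2)$ vertices. It also has $B=V_0$ on every input, so knowing $B$ reveals nothing.

**The Cost of Connectivity.** The following argument is the symmetrization of Phillips et al. (2012) and Woodruff & Zhang (2017).

**Lemma 8.** *$C\ge s/3$ and $C=\Omega(\beta b)$, even with two terminals.*

*Proof.* The output reveals whether the two terminals $t_0,t_1$ are connected. Compare the empty input with the input in which only site $i$ holds the edge $t_0t_1$. The two runs agree unless site $i$ speaks. So on the empty input, each site speaks with probability at least $1/3$, and $C\ge s/3$.

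Next add vertices $v_1,\dots,v_{b-2}$. Site $s$ has a set $X\subseteq[b-2]$ and holds the edges $t_0v_j$ for $j\in X$. Each site $i<s$ has a set $Y_i$ and holds the edges $v_jt_1$ for $j\in Y_i$. The terminals are connected exactly when some $Y_i$ meets $X$.

By Razborov (1992), there are a distribution $\mu$ on pairs $(X,Y)$ and a constant $\gamma>0$ such that deciding disjointness with error $2\gamma$ under $\mu$ takes $\Omega(b)$ bits. Using only two sites gives $C=\Omega(b)$.

For message passing, reduce the error to $\gamma$ by repetition, at cost $C'=O(C)$. Let $\mu_0$ be $\mu$ conditioned on disjointness. Alice and Bob, who hold $X$ and $Y$, choose $i\in[s-1]$ publicly at random. Bob plays site $i$ with $Y_i=Y$, and Alice plays all other parties. She draws the other sets $Y_j$ independently from $\mu_0(\cdot\mid X)$, or takes them empty if this distribution is undefined. They are all disjoint from $X$, so the simulation decides whether $Y$ meets $X$.

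When $(X,Y)\sim\mu_0$, symmetry shows that channel $i$ carries at most $C'/(s-1)$ bits in expectation. The players stop and answer "intersecting" if it exceeds $C'/(\gamma(s-1))$ bits. The total error is at most $2\gamma$. Hence $C/(s-1)+1=\Omega(b)$, which together with $C\ge s/3$ gives $C=\Omega(sb)$. □

**Entropy and Covariance.** Let $M_+$ denote the positive part of a symmetric matrix $M$. For a random vector $x$ and a random variable $\Pi$, define
$$\Delta(x\mid\Pi)=\mathbb E\operatorname{tr}\big(I-\operatorname{Cov}(x\mid\Pi)\big)_+.$$
Entropy and mutual information are measured in bits.

**Lemma 9.** *If $x$ is uniform on $\{\pm1\}^r$, then $\Delta(x\mid\Pi)\le4r\,(I(x;\Pi)/r)^{1/4}$.*

*Proof.* Fix a value of $\Pi$. Let $\Sigma$ be the conditional covariance of $x$, and let $D$ be the divergence in nats of its conditional law from the uniform law. Marton's inequality (Marton, 1986) gives a coupling of $x$ with a uniform $y$ whose expected Hamming distance is at most $\sqrt{rD/2}$. Thus $\rho^2:=\mathbb E\|x-y\|^2\le4\sqrt{rD/2}$.

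Let $Q$ project onto the eigenspaces of $\Sigma$ with eigenvalues below 1. Since $y$ has mean zero and identity covariance, the triangle inequality for the centered vectors gives $\sqrt{\operatorname{tr}Q}\le\sqrt{\operatorname{tr}Q\Sigma}+\rho$. Therefore
$$\operatorname{tr}(I-\Sigma)_+=\operatorname{tr}Q-\operatorname{tr}Q\Sigma\le2\sqrt r\,\rho\le4r\,(D/(2r))^{1/4}.$$
Average over $\Pi$ and use concavity. □

We also need the following inequality for positive semidefinite $r\times r$ matrices:
$$\operatorname{tr}(\Sigma\Sigma')\ge r-\operatorname{tr}(I-\Sigma)_+-\operatorname{tr}(I-\Sigma')_+.\tag{3}$$
To see it, put $\Psi=(I-\Sigma)_+$ and $\Psi'=(I-\Sigma')_+$. Then $0\preceq I-\Psi\preceq\Sigma$, and likewise for $\Psi'$. So $\operatorname{tr}(\Sigma\Sigma')\ge\operatorname{tr}((I-\Psi)(I-\Psi'))$, and it remains to note that $\operatorname{tr}(\Psi\Psi')\ge0$.

**Estimating Sums and Products.** Fix positive integers $g,d,r,p,q$. Each site $j$ in a group of $q$ sites holds matrices $Y_{j,1},\dots,Y_{j,g}\in\{\pm1\}^{d\times r}$. The *sum problem* asks for $Z=(Z_1,\dots,Z_g)$, where $Z_t=\sum_jY_{j,t}$.

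In the *product problem*, each site $i$ in a second group of $p$ sites holds matrices $X_{i,1},\dots,X_{i,g}$ of the same shape, and
$$Z_t=\Big(\sum_iX_{i,t}\Big)\Big(\sum_jY_{j,t}\Big)^{\!\top}.$$
Let $\|Z\|_F^2$ be the sum of the squares of all entries, and let $\sigma^2=\mathbb E\|Z\|_F^2$ for uniform inputs. Then $\sigma^2=qgdr$ for the sum problem and $\sigma^2=pqgd^2r$ for the product problem.

**Lemma 10.** *Suppose that an algorithm of cost $C$, on every input, outputs $\tilde Z$ with $\|\tilde Z-Z\|_F\le\sigma/30$ with probability at least $2/3$. Then:*

*(i) for the sum problem on the blackboard, $C=\Omega(qgdr)$;*

*(ii) for the product problem with $p=q$ on the blackboard, $C=\Omega(qgdr)$;*

*(iii) for the product problem with $p=1$ in the message passing model, $C+q=\Omega(qgdr)$.*

*Proof.* We first show that the transcript removes more than half of the variance of $Z$. Repeat the algorithm a constant number of times, and select an output within $\sigma/15$ of a majority of the outputs. Its error is at most $\sigma/10$, except with probability $10^{-8}$. Fix the randomness so that this holds for uniform inputs. Let $\Pi$ be the transcript of the resulting deterministic algorithm, whose cost is $O(C)$.

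A polynomial $f$ of degree at most two in uniform signs satisfies $\mathbb Ef^4\le81(\mathbb Ef^2)^2$ (Bonami's lemma; O'Donnell, 2014). Applying this to the entries of $Z$ and using Cauchy–Schwarz gives $\mathbb E\|Z\|_F^4\le81\sigma^4$.

Project the output onto the ball of radius $100\sigma$. The event that the algorithm fails or that $Z$ lies outside this ball has probability below $10^{-6}$. Its contribution to the mean squared error is at most $2\cdot10^{-6}(100\sigma)^2+2\cdot10^{-3}\cdot9\sigma^2<0.04\sigma^2$. Consequently
$$\mathcal V:=\mathbb E\big\|Z-\mathbb E[Z\mid\Pi]\big\|_F^2\le0.05\,\sigma^2.\tag{4}$$
We contradict (4) when the communication is small. The inputs that produce a given transcript form a product set, so the inputs of different sites remain independent given $\Pi$.

*Cases (i) and (ii).* We have $H(\Pi)=O(C)$. Suppose that $H(\Pi)\le2^{-16}qgdr$. The $qgd$ rows $y$ of the matrices $Y_{j,t}$ are independent, so $\sum_yI(y;\Pi)\le H(\Pi)$. By Lemma 9 and concavity, the average of $\Delta(y\mid\Pi)$ over these rows is at most $r/4$. In case (ii), the same holds for the rows of the matrices $X_{i,t}$.

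In case (i), conditional independence gives
$$\mathcal V=\sum_y\mathbb E\operatorname{tr}\operatorname{Cov}(y\mid\Pi)\ge\sum_y\big(r-\Delta(y\mid\Pi)\big)\ge\tfrac34\sigma^2.$$

In case (ii), an entry of $Z$ has the form $\langle\sum_ix_i,\sum_jy_j\rangle$, where $x_i$ and $y_j$ are rows held by distinct sites. For independent vectors $x$ and $y$, conditioning on $x$ shows that $\operatorname{Var}\langle x,y\rangle\ge\operatorname{tr}(\operatorname{Cov}(x)\operatorname{Cov}(y))$. By (3), the expected conditional variance of the entry is therefore at least
$$\sum_{i,j}\mathbb E\operatorname{tr}\big(\operatorname{Cov}(x_i\mid\Pi)\operatorname{Cov}(y_j\mid\Pi)\big)\ge\sum_{i,j}\big(r-\Delta(x_i\mid\Pi)-\Delta(y_j\mid\Pi)\big).$$
Summing over the $gd^2$ entries gives $\mathcal V\ge\sigma^2/2$.

*Case (iii).* Let $\Pi_j$ be the part of the transcript on the channel of the $j$th site holding $Y$-matrices. Encoding each bit with its direction and a continuation flag shows that $\sum_jH(\Pi_j)=O(C+q)$. Suppose that $\sum_jH(\Pi_j)\le2^{-16}qgdr$.

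Given $\Pi$, the input of that site is uniform on the set of its inputs consistent with $\Pi_j$. Its conditional law thus depends only on $\Pi_j$. An entry of $Z$ has the form $\langle x,\sum_jy_j\rangle$. Conditioning also on $x$, we see that its expected conditional variance is at least
$$\begin{aligned}\sum_j\mathbb E\big[x^\top\operatorname{Cov}(y_j\mid\Pi_j)\,x\big]&=\sum_j\mathbb E\operatorname{tr}\big(\mathbb E[xx^\top\mid\Pi_j]\operatorname{Cov}(y_j\mid\Pi_j)\big)\\&\ge\sum_j\big(r-\Delta(x\mid\Pi_j)-\Delta(y_j\mid\Pi_j)\big).\end{aligned}$$
The last step uses $\mathbb E[xx^\top\mid\Pi_j]\succeq\operatorname{Cov}(x\mid\Pi_j)$ and (3).

For each $j$, the sum of $I(x;\Pi_j)$ over the $gd$ rows $x$ is at most $H(\Pi_j)$, and the same holds for the $gd$ rows $y_j$. By Lemma 9, each of the two $\Delta$ terms averages at most $r/4$ over rows and sites. Again $\mathcal V\ge\sigma^2/2$.

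Each case contradicts (4), which proves the lemma. □

**Embedding in Graphs.** We now show that an approximate Schur complement solves both estimation problems.

**Lemma 11.** *A $(1+\epsilon)$-approximate Schur complement yields an estimate with $\|\tilde Z-Z\|_F\le\sigma/30$ in the following cases.*

*(i) The product problem with $\epsilon^2pqrd\le1/3600$, using $4gd$ terminals and $gr$ other vertices.*

*(ii) The sum problem with $r=d$ and $\epsilon^2qd\le1/900$, using $3gd$ terminals and no other vertices.*

*Proof.* Write $S=SC(G,T)$. The inequalities $\pm(L_H-S)\preceq\epsilon S$ imply
$$|x^\top(L_H-S)y|\le\epsilon\sqrt{x^\top Sx\cdot y^\top Sy}.\tag{5}$$

(i) The graph has one disjoint block for each $t\in[g]$. A block has $r$ middle vertices, and terminals $u_a^+,u_a^-,v_a^+,v_a^-$ for $a\in[d]$. For each entry $(a,c)$ of $X_{i,t}$, its site joins middle vertex $c$ to $u_a^+$ or $u_a^-$, according to the sign of the entry, with weight $q$. The entries of $Y_{j,t}$ similarly give edges to $v_a^+$ or $v_a^-$ with weight $p$.

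Every middle vertex has weighted degree $2pqd$. On this block, therefore,
$$S=D_T-\frac{MM^\top}{2pqd},$$
where $D_T$ is the diagonal matrix of terminal degrees and $M$ holds the weights between terminals and middle vertices.

For $\phi,\psi\in\mathbb R^d$, let $x$ equal $\pm\phi_a$ at $u_a^\pm$ and let $y$ equal $\pm\psi_a$ at $v_a^\pm$, with zeros elsewhere. Then $x^\top M=q\,\phi^\top\sum_iX_{i,t}$ and $y^\top M=p\,\psi^\top\sum_jY_{j,t}$. Using $S\preceq D_T$, we get
$$x^\top Sy=-\frac{\phi^\top Z_t\psi}{2d},\qquad x^\top Sx\le pqr\|\phi\|^2,\qquad y^\top Sy\le pqr\|\psi\|^2.$$
Define $\tilde Z_t$ by $\phi^\top\tilde Z_t\psi=-2d\,x^\top L_Hy$. By (5), $\|\tilde Z_t-Z_t\|\le2\epsilon pqrd$. Hence
$$\|\tilde Z-Z\|_F^2\le gd\,(2\epsilon pqrd)^2=4\epsilon^2pqrd\,\sigma^2\le\sigma^2/900.$$

(ii) Keep only the vertices $v_a^\pm$ and the middle vertices, give the edges unit weights, and make every vertex a terminal. Then $S=L_G$. Let $x$ equal $\phi$ on the middle vertices of block $t$ and zero elsewhere, and let $y$ be as above. Then
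$$y^\top Sx=-\psi^\top Z_t\phi,\qquad x^\top Sx=qd\|\phi\|^2,\qquad y^\top Sy=qd\|\psi\|^2.$$
By (5), each $Z_t$ is recovered with spectral error at most $\epsilon qd$. The total squared error is at most $gd(\epsilon qd)^2=\epsilon^2qd\,\sigma^2\le\sigma^2/900$. □

*Proof.* (Theorem 2) Lemma 8 gives the terms $s+\beta b$. For the others, let $k_0=\lfloor k/8\rfloor\ge k/16$. Given an integer $d\in[1,k_0]$, take $g=\lfloor k_0/d\rfloor$, so that $k_0/2\le gd\le k_0$.

We use one elementary choice twice. For a real $\theta\ge1$, set
$$d=\min\{k_0,\lfloor\theta\rfloor\},\qquad q=\min\{\lfloor s/2\rfloor,\lfloor\theta/d\rfloor\}.\tag{6}$$
Then $qd\le\theta$ and $qd=\Omega(\min\{\theta,sk\})$.

*The third term.* Let $\theta=1/(900\epsilon^2)$. If $\theta<1$, then $k/\epsilon^2=O(b)$ and Lemma 8 suffices. Otherwise use (6) and $r=d$. Lemmas 10(i) and 11(ii) give
$$C=\Omega(qgd^2)=\Omega(\min\{k/\epsilon^2,\ sk^2\}).$$

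*The fourth term.* Take $r=\lfloor b/(2g)\rfloor$, so that $b/4\le gr\le b/2$ and $r\le16bd/k$. The graph of Lemma 11(i) then has at most $k/2$ terminals and at most $b$ vertices. Put $\theta=\sqrt{k/b}/(240\epsilon)$. The condition of that lemma holds whenever $\sqrt{pq}\,d\le\theta$.

On the blackboard, if $\theta<1$, then $\sqrt{bk}/\epsilon=O(b)$ and Lemma 8 suffices. Otherwise use (6) with $p=q$. Lemma 10(ii) gives
$$C=\Omega(qdb)=\Omega(\min\{\sqrt{bk}/\epsilon,\ sbk\}).$$

For message passing, if $\theta<\sqrt s$, then $\sqrt{sbk}/\epsilon=O(sb)$ and Lemma 8 suffices. Otherwise take $p=1$, $q=s-1$ and $d=\min\{k_0,\lfloor\theta/\sqrt s\rfloor\}$. Lemma 10(iii) and $C\ge s/3$ give
$$C=\Omega(sdb)=\Omega(\min\{\sqrt{sbk}/\epsilon,\ sbk\}).$$

After subdivision, all weights are at most $2s$. Each of the four terms of $\mathcal C$ is $O(C)$, and so $C=\Omega(\mathcal C)$. □

## 4. Conclusion and Future Work

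We have determined the worst-case randomized communication complexity of approximate Schur complements without edge duplication, up to polylogarithmic factors, in the message passing and blackboard models. For $\epsilon\ge(sk)^{-1/2}$, the boundary is paid for only at constant accuracy, and the factor $1/\epsilon^2$ applies only to the terminals.

Our algorithms use randomness and several rounds, and we do not know the best bounds for deterministic or one-round algorithms. Edge duplication and dynamic graphs are also left open. We have not addressed the pair-wise spanner results of Zhu et al. (2021).
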